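\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Unc}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[On Continuously Adjustable Robust LCPs]%
{On Continuously Adjustable Robust Linear Complementarity Problems
  with Zero, One, and Two Negative Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We study adjustable robust linear complementarity problems in which
  the decision rule may be any continuous function of the uncertainty.
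  For convex and compact uncertainty sets, we characterize the
  existence of such a rule in terms of one scalar function per
  negative eigenvalue of the symmetric part of the matrix.
  For polyhedral uncertainty sets, we then prove that deciding
  existence is coNP-complete if there is no negative eigenvalue,
  PSPACE-complete if one is allowed, and undecidable if two are
  allowed.
  The same holds for continuous piecewise affine rules.
  In particular, the mixed-integer formulation of Biefel and Schmidt
  for affine rules has no computable counterpart, of any size, for
  these rules.
\end{abstract}

\keywords{Linear complementarity problems, adjustable robustness,
  continuous selections, computational complexity, undecidability}
\subjclass[2020]{90C33, 90C17, 90C31, 90C60, 03D35}

\maketitle

\section{Introduction}
\label{sec:introduction}

We study adjustable robust linear complementarity problems (LCPs) with
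decision rules that need not be affine.
For $M\in\R^{n\times n}$ and $q\in\R^n$, the LCP$(q,M)$ asks for a
vector $z$ with
\begin{equation*}
  0\le z\perp Mz+q\ge 0,
\end{equation*}
which means that $z$ and $Mz+q$ are nonnegative and orthogonal.
Such systems describe optimality conditions of quadratic programs and
equilibria of games and markets; the standard reference is~\cite{CPS}.

If the data are uncertain, a single vector rarely solves all
realizations.
Strictly robust~\cite{XS} and $\Gamma$-robust~\cite{KS} models
therefore minimize a worst-case complementarity gap.
Adjustable robustness~\cite{BGGN} instead keeps exact complementarity
and lets $z$ react to the uncertainty.
Biefel, Liers, Rolfes, and Schmidt~\cite{BLRS} developed this concept
for LCPs with affine rules and box uncertainty.
Biefel and Schmidt~\cite{BS} then characterized affinely adjustable
robust (AAR) solutions for convex and compact uncertainty sets.
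For polytopes, they showed that these solutions are described by a
mixed-integer linear feasibility problem (MILP).

Their characterization also shows how restrictive affine rules are.
An AAR solution keeps one complementarity pattern on the whole
uncertainty set, so that, in a market model, no producer can enter or
leave in the interior of this set.
The question behind the model is whether an equilibrium can follow the
data without jumps.
We address this question for arbitrary continuous rules and obtain two
main results.
Both are governed by the number~$\nu$ of negative eigenvalues of
$M+M^\top$.

First, we show that it suffices to choose $\nu$ scalar functions
continuously, subject to a pointwise condition.
A least-norm computation then yields a rule for all $n$~variables.
For positive semidefinite~$M$, this gives a purely pointwise criterion
for existence.
Second, for polyhedral uncertainty sets, we prove that deciding
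existence is coNP-complete for $\nu=0$, PSPACE-complete for $\nu\le1$,
and undecidable for $\nu\le2$.
The reason for the last jump is geometric.
The graph of one function can only pass above or below an obstacle,
whereas the graph of a pair of functions can wind around it.

The closest work on continuous rules is by Han and Pang~\cite{HP}, who
study continuous solution selections of parametric variational
inequalities and the role of uniqueness for their existence.
Multi-parametric LCPs with sufficient matrices are solved
in~\cite{AW}, where continuity is not imposed.
For $\nu=0$, the necessity of our criterion is a form of the classical
fact that a monotone operator is single-valued at interior points of
lower semicontinuity~\cite{Ken}.
Hardness results are known for two-stage robust linear
optimization~\cite{PKGH}, for Lipschitz constants of parametric
quadratic programs~\cite{LLY}, and for quadratic optimization with one
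negative eigenvalue~\cite{PV}.
The existence of continuous maps with prescribed behavior is known to
be undecidable in topology~\cite{CKMVW} and in distributed
computing~\cite{GK}.
Those reductions use target spaces that do not embed in the plane,
which is all the room that two negative eigenvalues provide.
We are not aware of earlier results on the decidability or complexity
of the problem studied here.

Section~\ref{sec:problem} contains the model, and
Section~\ref{sec:main} contains the two main theorems and their
proofs.
Section~\ref{sec:remarks} treats MILP formulations, approximate
solutions, and nondegenerate matrices.

\section{Problem Statement}
\label{sec:problem}

We use the uncertainty model of~\cite{BS}.
Let $T\in\R^{n\times k}$, let $\Unc\subset\R^k$ be convex and compact
with $0\in V:=\relint(\Unc)$, and let $v^1,\dots,v^\ell$ be a basis of
the linear hull of~$\Unc$.
We write $[n]=\{1,\dots,n\}$ and $s^+=\max\{s,0\}$.
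The first $h\ge0$ variables are here-and-now variables.
A \emph{continuously adjustable robust (CAR) solution} is a continuous
map $z\colon\Unc\to\R^n$ such that $z_{[h]}$ is constant and
\begin{equation}
  \label{eq:car}
  0\le z(u)\perp Mz(u)+q+Tu\ge0\quad\text{for all }u\in\Unc.
\end{equation}
A map on a finite union of polytopes is \emph{piecewise affine} if it
is affine on every closed simplex of some finite triangulation.
Such maps are continuous.

Let $\nu=\nu(M)$ be the number of negative eigenvalues of $M+M^\top$,
counted with multiplicity.
Thus, $\nu=0$ means that $M$ is positive semidefinite.
Write $M+M^\top=G^\top\Lambda G$ with $G$ invertible and $\Lambda$
diagonal, and let $A\in\R^{\nu\times n}$ consist of the rows of~$G$
that belong to the negative entries of~$\Lambda$.
Then,
\begin{equation}
  \label{eq:kernel}
  Ad=0\ \text{ and }\ d^\top Md\le0
  \quad\Longrightarrow\quad (M+M^\top)d=0.
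\end{equation}
For rational~$M$, symmetric Gaussian elimination gives a rational~$A$
in polynomial time.

We end the section with some notation.
We include the slack vector in a solution and write $x=(z,w)$,
$x'=(z',w')$, and so on.
The solution sets and their \emph{slices} are
\begin{align*}
  S(u)&=\{x\in\R^{2n}_{\ge0}: w=Mz+q+Tu,\ z^\top w=0\},\\
  S(u,r,t)&=\{x\in S(u): z_{[h]}=r,\ Az=t\},
  \qquad r\in\R^h,\ t\in\R^\nu.
\end{align*}
A set $J\subseteq[2n]$ is \emph{complementary} if it contains no pair
$\{i,n+i\}$; the letter~$J$ always denotes such a set.
By $S_J(u)$ and $S_J(u,r,t)$ we denote the subsets of points with
$\supp x\subseteq J$.
They are given by linear systems whose right-hand sides are affine in
the parameters.
Hence, the parameters for which they are nonempty form a closed
polyhedron.
We also use Hoffman's bound~\cite{Hof}: the distance of a point from
the solution set of a solvable linear system is at most a constant
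times the largest constraint violation at this point, and the constant
depends only on the coefficient matrix.

\section{Main Results}
\label{sec:main}

We begin with an identity on which the characterization rests.
For $x\in S(u)$ and $x'\in S(u')$, let
\begin{equation*}
  c(x,x')=z^\top w'+(z')^\top w\ge0.
\end{equation*}
This number is zero if and only if $\supp x\cup\supp x'$ is
complementary.

\begin{lemma}
  \label{lem:identity}
  If $x,\tilde x\in S(u,r,t)$ and $x'\in S(u')$, then
  \begin{equation}
    \label{eq:identity}
    c(\tilde x,x')-c(x,x')=(\tilde z-z)^\top T(u'-u).
  \end{equation}
  Moreover, $c(x,\tilde x)=0$, and every slice is closed and convex.
\end{lemma}
\begin{proof}
  Since $z^\top w=(z')^\top w'=0$, we have
  \begin{equation*}
    c(x,x')=-(z-z')^\top(w-w')
    =-(z-z')^\top M(z-z')+(z-z')^\top T(u'-u).
  \end{equation*}
  For the pair $x,\tilde x$, this formula shows that $d=\tilde z-z$
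  satisfies $d^\top Md\le0$.
  As $Ad=0$, we get $(M+M^\top)d=0$ from~\eqref{eq:kernel}.
  Thus, the quadratic term does not change if $z$ is replaced
  by~$\tilde z$, which proves~\eqref{eq:identity}.
  Taking $x'=x$ and $u'=u$ gives $c(\tilde x,x)=0$.
  Hence, the segment between $x$ and $\tilde x$ lies in the slice.
  Closedness is clear.
\end{proof}

We call $(u,r,t)$ \emph{regular} if $S(u,r,t)\ne\emptyset$ and
\begin{equation}
  \label{eq:regular}
  (\tilde z-z)^\top Tv^j=0
  \quad\text{for all }x,\tilde x\in S(u,r,t),\ j\in[\ell].
\end{equation}
Our first main result reduces the choice of a rule to the choice of
the $\nu$~functions~$Az$.

\begin{theorem}
  \label{thm:characterization}
  Let $r\in\R^h$ and let $t\colon\Unc\to\R^\nu$ be continuous.
  There is a CAR solution with $z_{[h]}=r$ and $Az=t$ if and only if
  $(u,r,t(u))$ is regular for all $u\in V$.
  In this case, the points of least Euclidean norm in $S(u,r,t(u))$,
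  $u\in V$, extend continuously to such a solution.
\end{theorem}
\begin{proof}
  Put $p(u)=(u,r,t(u))$.
  First, let $x(\cdot)=(z(\cdot),w(\cdot))$ be such a solution.
  Let $u\in V$ and $\tilde x\in S(p(u))$.
  For $u'\in\Unc$ close to~$u$, continuity gives
  $\supp x(u)\subseteq\supp x(u')$ and thus $c(x(u),x(u'))=0$.
  By~\eqref{eq:identity},
  \begin{equation*}
    (\tilde z-z(u))^\top T(u'-u)=c(\tilde x,x(u'))\ge0.
  \end{equation*}
  Choosing $u'=u\pm\delta v^j$ with small $\delta>0$
  yields~\eqref{eq:regular}.

  Conversely, let $p(u)$ be regular for all $u\in V$, and let $x(u)$
  be the least-norm point of $S(p(u))$.
  It is unique by Lemma~\ref{lem:identity}.
  Fix $u\in V$.
  The parameter sets on which the finitely many $S_J$ are nonempty are
  closed.
  Hence, for all $u'\in V$ close to~$u$, $S_J(p(u'))\ne\emptyset$
  implies $S_J(p(u))\ne\emptyset$.
  With $J=\supp x(u')$, we obtain a point $\tilde x\in S(p(u))$ with
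  $c(\tilde x,x(u'))=0$.
  Now \eqref{eq:identity} and~\eqref{eq:regular} give
  $c(x(u),x(u'))=0$, so $J'=\supp x(u)\cup\supp x(u')$ is
  complementary.
  We apply Hoffman's bound to the point $x(u)\in S_{J'}(p(u))$ and the
  nonempty set $S_{J'}(p(u'))$ and obtain
  \begin{equation*}
    \|x(u')\|\le\|x(u)\|+L\|p(u')-p(u)\|
  \end{equation*}
  with a constant~$L$.
  As $u'\to u$, the points $x(u')$ thus stay bounded, and each of
  their accumulation points lies in $S(p(u))$ and has norm at most
  $\|x(u)\|$.
  It therefore equals~$x(u)$, and $x(\cdot)$ is continuous on~$V$.

  It remains to treat $\bar u\in\Unc\setminus V$.
  For $u\in V$ and $J=\supp x(u)$, the inequalities $x_i\ge0$,
  $i\in J$, are inactive at~$x(u)$.
  Hence, $x(u)$ is the least-norm solution of the equations in the
  description of $S_J(p(u))$.
  This means $x(u)=\Phi_J(p(u))$ for an affine map~$\Phi_J$ given by a
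  pseudoinverse.
  Let $E$ be the finite set of all points $\Phi_J(p(\bar u))$, and let
  $\varepsilon>0$ be so small that the open $\varepsilon$-balls around
  the points of~$E$ are disjoint.
  For a small ball~$N$ around~$\bar u$, the set $x(V\cap N)$ lies in
  the union of these balls.
  It is connected because $V\cap N$ is convex, so it lies in one of
  them.
  Consequently, $x(u)$ converges as $u\to\bar u$.
  The extension by these limits is continuous on~$\Unc$, and it
  satisfies $x(u)\in S(p(u))$ because this condition is closed.
\end{proof}

\begin{corollary}
  \label{cor:psd}
  For positive semidefinite~$M$, a CAR solution exists if and only if
  \begin{enumerate}
  \item[(i)] $(\tilde z-z)^\top Tv^j=0$ for all $u\in V$,
    $x,\tilde x\in S(u)$, and $j\in[\ell]$, and
  \item[(ii)] the sets $R(u)=\{z_{[h]}:x\in S(u)\}$, $u\in V$, have a
    common point.
  \end{enumerate}
  For $h=0$, condition~(ii) means that $S(u)\ne\emptyset$ for all
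  $u\in V$.
\end{corollary}
\begin{proof}
  Here, there is no function~$t$ to choose.
  A CAR solution is also one for $h=0$, so
  Theorem~\ref{thm:characterization} gives~(i), and (ii) is clear.
  Conversely, (i) and~(ii) imply the regularity required in the
  theorem.
\end{proof}

\begin{example}
  Let
  \begin{equation*}
    M=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
    q=\begin{pmatrix}-2\\-2\end{pmatrix},\quad \Unc=[-3,3].
  \end{equation*}
  For $T=(1,1)^\top$, the solutions are the vectors $z\ge0$ with
  $T^\top z=(2-u)^+$.
  There is a CAR solution but no AAR solution.
  For $T=(1,0)^\top$, the vector $(0,2)$ is a solution for $u\ge0$ and
  $(2-u,0)$ is one for $u\le0$.
  Condition~(i) fails at $u=0$, so there is no CAR solution although
  every realization is solvable.
\end{example}

Our second main result determines how hard it is to decide existence.

\begin{theorem}
  \label{thm:main}
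  Let $q$, $M$, $T$, $h$, and a polytope
  $\Unc=\{u\in\R^k:\Theta u\ge\zeta\}$ be given by rational data.
  A CAR solution exists if and only if a piecewise affine one exists.
  Deciding whether this is the case is
  \begin{enumerate}
  \item[(a)] coNP-complete for matrices with $\nu(M)=0$,
  \item[(b)] PSPACE-complete for matrices with $\nu(M)\le1$,
  \item[(c)] undecidable, and complete for the recursively enumerable
    problems, for matrices with $\nu(M)\le2$.
  \end{enumerate}
  The lower bounds hold even if $h=0$, $\Unc=[-1,1]^k$, and
  $S(u)\ne\emptyset$ for all $u\in\Unc$.
  One can take $k=1$ in~(b) and $k=3$ in~(c), with $T$ consisting of
  unit vectors in both cases.
\end{theorem}

The proof takes up the rest of this section.

\subsection{Preparations}
\label{sec:preparations}

We first prove the claim about piecewise affine rules.
The argument is a stratified form of simplicial approximation;
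see~\cite{DW} for results of this kind and~\cite{RS} for basic facts
on triangulations.
A subcomplex is \emph{full} if it contains every simplex whose
vertices it contains.
Every subcomplex becomes full after a barycentric subdivision.

\begin{lemma}
  \label{lem:pl}
  If $\Unc$ is a polytope and a CAR solution exists, then a piecewise
  affine one exists.
\end{lemma}
\begin{proof}
  Let $x(\cdot)$ be a CAR solution with $z_{[h]}=r$.
  Put
  \begin{equation*}
    P_J(u)=\{x\in S_J(u):z_{[h]}=r\},\qquad
    \Unc_J=\{u\in\Unc:P_J(u)\ne\emptyset\}.
  \end{equation*}
  Triangulate $\Unc$ such that all polytopes~$\Unc_J$ are
  subcomplexes.
  Let $\Unc^{j}$ be the union of the simplices of dimension at
  most~$j$, with $\Unc^{-1}=\emptyset$.
  We use the maximum norm and prove the following claim by downward
  induction on~$j$:
  for every finite union of polytopes
  $X\subseteq\Unc\setminus\Unc^{j-1}$ and every $\varepsilon>0$, there
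  is a piecewise affine map~$\hat x$ on~$X$ with
  $\hat x(u)\in\bigcup_JP_J(u)$ and
  $\|\hat x(u)-x(u)\|\le\varepsilon$.
  The claim is trivial for $j=k+1$, and for $j=0$ it gives the lemma.

  Let $Z=X\cap\Unc^j$.
  This set is a finite union of compact sets, each of which lies in
  the relative interior of a $j$-simplex and is thus contained
  in~$\Unc_J$ or disjoint from it.
  Hence, $Z\setminus\Unc_J$ is compact.
  The continuous function $\max_{i\notin J}x_i(\cdot)$ is positive on
  this set.
  Choose $\eta>0$ below all its values there, for all~$J$.
  For $v\in Z$, the set $J(v)=\{i:x_i(v)\ge\eta\}$ then satisfies
  $v\in\Unc_{J(v)}$.
  By Hoffman's bound, there is a point $x^v\in P_{J(v)}(v)$ with
  $\|x^v-x(v)\|\le L\eta$, where $L$ does not depend on $v$ or~$\eta$.

  Triangulate $X$ such that $Z$ is a full subcomplex and $x(\cdot)$
  varies by less than~$\eta/2$ on each simplex.
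  Let $X'$ be the union of the simplices that miss~$Z$.
  The induction hypothesis gives $\hat x$ on~$X'$ with error at
  most~$\eta/2$.
  Every simplex of~$X$ is the join of a simplex~$\sigma$ in~$Z$ and a
  simplex in~$X'$, one of which may be empty.
  Subdivide $X'$ into simplices~$\tau$ on which $\hat x$ is affine.
  The resulting joins $\sigma*\tau$ triangulate~$X$.
  We set $\hat x(v)=x^v$ at the vertices in~$Z$ and interpolate
  affinely.

  Interpolation preserves all linear constraints, so only
  complementarity on $\sigma*\tau$ has to be checked.
  If $\tau\ne\emptyset$, let $u'\in\relint(\tau)$ and
  $J=\supp\hat x(u')$.
  Since $\hat x$ is affine and nonnegative on~$\tau$, its values there
  are supported in~$J$.
  For a vertex~$v$ of~$\sigma$ and $i\in J(v)$, we have
  \begin{equation*}
    \hat x_i(u')\ge x_i(u')-\eta/2>x_i(v)-\eta\ge0,
  \end{equation*}
  so $J(v)\subseteq J$.
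  If $\tau=\emptyset$, the same inclusion holds for $J=\supp x(u')$
  with any $u'\in\sigma$.
  In both cases, $\hat x(u)\in P_J(u)$ on $\sigma*\tau$.
  The error is at most $(L+2)\eta$, which is at most~$\varepsilon$ for
  small~$\eta$.
\end{proof}

For fixed~$N$, the existence of a CAR solution that is affine on each
of $N$ simplices with union~$\Unc$ is a first-order statement over the
reals.
It is thus decidable by Tarski's theorem.
Trying $N=1,2,\dots$ shows that the solvable instances are recursively
enumerable, which is the upper bound in~(c).

For the other upper bounds, we need standard facts on encoding
lengths.
Fix a polynomial bound in the size of the instance, and consider a
space of polynomial dimension.
The rational hyperplanes whose encoding length obeys the bound cut
this space into relatively open polyhedra, which we call \emph{cells}.
A set associated with the instance is \emph{short} if it is a union of
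cells, for a polynomial that does not depend on the instance.
Examples are $V$ and $\{(u,r,t,x):x\in S(u,r,t)\}$.
The facet and vertex complexities of rational polyhedra are
polynomially related \cite[Theorem~10.2]{Sch}.
Hence, every cell contains a rational point of polynomial length, and
its coordinate projections are short.
This has two consequences; see also~\cite{Son}.
\begin{enumerate}
\item[(S1)] A set that is defined from short sets by Boolean
  operations and a fixed number of quantifier blocks is short.
  If it is nonempty, it contains a rational point of polynomial
  length.
\item[(S2)] To test whether a rational point belongs to such a set, it
  suffices to let the quantifiers range over rational points of
  polynomial length.
  The test thus needs only polynomial space if the quantifier-free
  part can be evaluated in polynomial space.
\end{enumerate}
A rational basis $v^1,\dots,v^\ell$ can be computed in polynomial time
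\cite[Remark~1]{BS}.

For the lower bounds in (b) and~(c), we use \emph{circuits}.
A circuit with inputs $u$ and~$t$ consists of gates
$y_i=(\psi_i(u,t,y_1,\dots,y_{i-1}))^+$ with rational affine
functions~$\psi_i$, and of an output~$g(u,t)$ that is a rational
affine function of the inputs and gates.
Maxima, minima, and absolute values can be expressed in this way.
Writing gates as complementarity conditions is standard; see,
e.g.,~\cite{AFMP}.
We also need to control~$\nu$.

\begin{lemma}
  \label{lem:circuit}
  Let $\Unc=[-1,1]^k$ and let $g(u,t)$ be a circuit with $t\in\R^m$,
  $m\ge1$.
  One can construct in polynomial time an instance with $h=0$ and
  $\nu(M)\le m$, in which $T$ consists of unit vectors, such that the
  solutions for $u\in\Unc$ are exactly the vectors
  \begin{equation*}
    z=(y(u,t),t)\quad\text{with}\quad t\ge0,\quad g(u,t)\le0,
  \end{equation*}
  for a continuous map~$y$.
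  In particular, a CAR solution exists if and only if there is a
  continuous $t\colon\Unc\to\R^m_{\ge0}$ with $g(u,t(u))\le0$ for all
  $u\in\Unc$.
\end{lemma}
\begin{proof}
  Insert the gates $y_i=(1-u_i)^+$, $i\in[k]$, at the beginning, and
  replace $u_i$ by $1-y_i$ everywhere else.
  Append a last gate $y_s=g^+$.
  Let $b_{ij}$ be the coefficient of~$y_j$ in~$\psi_i$, and put
  $\mu=1/(1+\sum_{i,j}|b_{ij}|)$ and $\mu_i=\mu^{(i-k)^+}$.
  The LCP reads
  \begin{equation}
    \label{eq:circuit}
    0\le y_i\perp\mu_i^2(y_i-\psi_i)\ge0,\quad i\in[s],
    \qquad
    0\le t_j\perp-y_s\ge0,\quad j\in[m].
  \end{equation}
  The first group of conditions says that $y_i=\psi_i^+$.
  The second one then says that $t\ge0$ and $g(u,t)\le0$.
  The parameter~$u_i$ occurs only in row~$i$, with coefficient~$1$.

  On the subspace $t=0$, and with $\tilde y_i=\mu_iy_i$, the quadratic
  form of~$M$ is
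  \begin{equation*}
    \|\tilde y\|^2-\sum_{j<i}\frac{\mu_i}{\mu_j}\,
    b_{ij}\tilde y_i\tilde y_j
    \ \ge\ \Bigl(1-\mu\sum_{i,j}|b_{ij}|\Bigr)\|\tilde y\|^2.
  \end{equation*}
  Here, we used that $b_{ij}\ne0$ implies $i>k$ and $i>j$, and thus
  $\mu_i/\mu_j\le\mu$.
  The form is positive definite on a subspace of codimension~$m$, so
  $\nu(M)\le m$.
\end{proof}

\subsection{No Negative Eigenvalue}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  We give certificates for the failure of the conditions in
  Corollary~\ref{cor:psd}.
  If (i) fails, then (S1) provides a violating triple
  $(u,x,\tilde x)$ of polynomial length, which can be checked
  directly.

  If (ii) fails, we claim that there are $u^0,\dots,u^h\in V$ with
  $\bigcap_iR(u^i)=\emptyset$.
  This is clear if some $S(u)$, $u\in V$, is empty.
  Otherwise, Lemma~\ref{lem:identity} with $h=0$ shows that the
  union~$J(u)$ of the supports of all points of~$S(u)$ is
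  complementary, so that $S(u)=S_{J(u)}(u)$.
  Fourier--Motzkin elimination gives matrices~$B^J$ and affine
  maps~$b^J$ with $R(u)=\{r:B^Jr\le b^J(u)\}$ for $J=J(u)$.
  The intersection of all $R(u)$ is therefore described by the finite
  system
  \begin{equation*}
    B^Jr\le\inf\{b^J(u):u\in V,\ J(u)=J\}
    \quad\text{for all $J$ that occur},
  \end{equation*}
  where the infimum is taken row by row and is finite.
  This system is infeasible.
  By Farkas' lemma, some subsystem of at most $h+1$ rows is infeasible
  and remains so if its right-hand sides are slightly increased.
  Choosing one nearly minimizing~$u$ for each of these rows proves the
  claim.

  By~(S1), the points~$u^i$ can be chosen of polynomial length.
  For positive semidefinite~$M$, one can find a linear description
  of~$S(u^i)$, or detect that this set is empty, in polynomial time by
  convex quadratic programming; see \cite[Theorem~3.1.7]{CPS} and
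  \cite[Section~4.1]{BS}.
  A linear program then verifies $\bigcap_iR(u^i)=\emptyset$.
  Thus, the problem is in coNP.

  For hardness, take a graph $([k],E)$ and an integer $\kappa\ge1$.
  It is coNP-complete to decide whether every cut has at most
  $\kappa$~edges.
  By convexity, this holds if and only if
  $\phi(u)=\sum_{ij\in E}|u_i-u_j|$ is at most~$2\kappa$ on
  $\Unc=[-1,1]^k$.
  The optimality conditions of the linear program
  \begin{equation*}
    \min_{y,s\ge0}\ s\quad\text{s.t.}\quad
    y_{ij}\ge\pm(u_i-u_j),\ ij\in E,\qquad
    s\ge\sum_{ij\in E}y_{ij}-2\kappa
  \end{equation*}
  form an LCP with a skew-symmetric matrix, which is solvable for
  every~$u$.
  If $\phi\le2\kappa$ on~$\Unc$, then $y_{ij}=|u_i-u_j|$, $s=0$, and
  zero multipliers give a CAR solution.
  Otherwise, consider the segment from~$0$ to a point with
  $\phi>2\kappa$, on which $\phi$ is linear.
  By complementary slackness, the multiplier of the last constraint
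  must be~$0$ where $\phi<2\kappa$ and $1$ where $\phi>2\kappa$.
  Hence, there is no CAR solution.
\end{proof}

\subsection{One Negative Eigenvalue}
\label{sec:one}

Let $\nu=1$, let $\Unc$ be a polytope, and fix $r\in\R^h$.
The set of all $(u,t)\in V\times\R$ for which $(u,r,t)$ is not regular
is a Boolean combination of finitely many half-spaces.
We write it as a finite union of nonempty convex sets, which we call
\emph{obstacles}.
An obstacle is \emph{low} if $t$ is unbounded from below on it, and
\emph{high} if $t$ is unbounded from above on it.
We draw an arc from an obstacle~$C$ to an obstacle~$C'$ if their
closures contain points $(u,s)\in\overline{C}$ and
$(u,s')\in\overline{C'}$ with
\begin{equation}
  \label{eq:arc}
  s>s'\qquad\text{or}\qquad s=s'\ \text{ and }\ (u,s)\in C\cup C'.
\end{equation}

\begin{proposition}
  \label{prop:chain}
  A CAR solution with $z_{[h]}=r$ exists if and only if there is no
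  directed path, possibly of length zero, from a low obstacle to a
  high one.
\end{proposition}
\begin{proof}
  By Theorem~\ref{thm:characterization}, such a solution exists if and
  only if the graph of some continuous $t\colon\Unc\to\R$ misses all
  obstacles.
  Let $t$ be such a function.
  Each obstacle is connected and thus lies strictly below or strictly
  above the graph.
  Since $t$ is bounded, low obstacles lie below and high ones above.
  Suppose that an arc leads from an obstacle~$C$ below to an
  obstacle~$C'$ above.
  The points in~\eqref{eq:arc} then satisfy $s\le t(u)\le s'$.
  Hence, $s=s'$ and $(u,t(u))\in C\cup C'$, a contradiction.
  So there is no path from a low to a high obstacle.

  Conversely, assume that there is no such path.
  Let $\mathcal C^-$ consist of the obstacles that can be reached from
  a low one, and let $\mathcal C^+$ consist of the others.
  No member of~$\mathcal C^-$ is high and no member of~$\mathcal C^+$
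  is low.
  Choose $K>0$ such that the last coordinate is less than~$K$ on the
  closures of the former and greater than~$-K$ on the closures of the
  latter.
  For $u\in\Unc$, put
  \begin{align*}
    t^-(u)&=\max\bigl(\{-K\}\cup
    \{s:(u,s)\in\overline C\text{ for some }C\in\mathcal C^-\}\bigr),\\
    t^+(u)&=\min\bigl(\{K\}\cup
    \{s:(u,s)\in\overline C\text{ for some }C\in\mathcal C^+\}\bigr).
  \end{align*}
  The function $t^-$ is upper and the function $t^+$ is lower
  semicontinuous.
  We have $t^-\le t^+$ because no arc leads from $\mathcal C^-$
  to~$\mathcal C^+$.
  For such a pair of functions on a metric space, Michael's insertion
  theorem~\cite{Mic,GS} gives a continuous~$t$ with
  $t^-\le t\le t^+$, where both inequalities are strict wherever
  $t^-(u)<t^+(u)$.

  Suppose that $(u,t(u))\in C\in\mathcal C^-$.
  Then $t(u)\le t^-(u)$, which forces $t^+(u)=t(u)=t^-(u)<K$.
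  Hence, $(u,t(u))\in\overline{C'}$ for some $C'\in\mathcal C^+$.
  This gives an arc from $C$ to~$C'$, which is impossible.
  The case $C\in\mathcal C^+$ is symmetric, so the graph of~$t$ misses
  all obstacles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  For the upper bound, we may assume $\nu=1$ by~(a).
  By~(S1), the nonregular triples $(u,r,t)$ with $u\in V$ form a union
  of cells.
  For fixed~$r$, we take the nonempty fibers of these cells as
  obstacles.
  We name a cell by one of its rational points of polynomial length.
  Membership in the cell or its closure can be tested in polynomial
  space by comparing signs for one hyperplane after the other.
  The closure of a nonempty fiber is the fiber of the closure.
  Hence, being an obstacle, being low or high, and
  condition~\eqref{eq:arc} are all expressed with a fixed number of
  quantifier blocks.
  By~(S2), they can be tested in polynomial space.
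  For rational~$r$, a path from a low to a high obstacle can thus be
  guessed node by node.
  By Savitch's theorem, its existence can be decided in polynomial
  space.

  By~(S1), each of the above conditions holds on a short set of
  vectors~$r$, with the same polynomial for all cells.
  The set of all~$r$ without a path is a Boolean combination of these
  sets and hence short.
  It therefore suffices to try all rational~$r$ of polynomial length,
  and the problem is in PSPACE.

  For hardness, we reduce from the truth of a quantified Boolean
  formula
  \begin{equation}
    \label{eq:qbf}
    \forall\xi_1\exists\eta_1\dotsm\forall\xi_m\exists\eta_m\
    \varphi(\xi,\eta).
  \end{equation}
  We may assume that for every~$\xi$, some~$\eta$ satisfies~$\varphi$.
  Indeed, add unused variables such that $m\ge2$ and neither $\eta_1$
  nor $\xi_m$ occurs in~$\varphi$.
  Replacing $\varphi$ by $\varphi\vee(\eta_1\leftrightarrow\xi_m)$
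  then does not change the truth of~\eqref{eq:qbf}.

  As in~\cite{LLY}, we read bits from a scalar by tent maps and
  evaluate formulas by minima and maxima.
  For $u\in\Unc=[-1,1]$, let
  \begin{equation}
    \label{eq:tent}
    \theta_1=u,\qquad \theta_{i+1}=|\theta_i|-2^{-i},\qquad
    \beta_i=\min_{j\le i}|\theta_j|.
  \end{equation}
  Prescribing strict signs for $\theta_1,\dots,\theta_i$ defines a
  relatively open interval in~$\Unc$, because each~$\theta_j$ is
  affine once the preceding signs are fixed.
  This interval is nonempty: start with $\theta_{i+1}=0$ and solve
  backward by $\theta_j=\pm(\theta_{j+1}+2^{-j})$, which gives
  $0<|\theta_j|<2^{1-j}$.
  Thus, the components of $\{u:\beta_i>0\}$ correspond bijectively to
  the assignments of $\xi_1,\dots,\xi_i$, where $\xi_j=1$ stands for
  $\theta_j>0$.

  All existential choices are stored in one number~$t$ and decoded by
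  \begin{equation*}
    s_1=3t,\qquad \gamma_i=\min\{\beta_i,(2s_i-\beta_i)^+\},\qquad
    s_{i+1}=3(s_i-\gamma_i).
  \end{equation*}
  Let $\hat\varphi$ arise from~$\varphi$ by replacing $\xi_i$
  with~$\theta_i$, $\eta_i$ with $2\gamma_i-\beta_i$, and
  $\neg,\wedge,\vee$ with $-,\min,\max$.
  We apply Lemma~\ref{lem:circuit} to the polynomial-size circuit
  \begin{equation*}
    g(u,t)=\max\Bigl\{\max_{i\in[m]}\min\{\gamma_i,\beta_i-\gamma_i\},\
    \min\{\beta_m,-\hat\varphi\}\Bigr\}.
  \end{equation*}
  Since $0\le\gamma_i\le\beta_i$, the first term is nonpositive if and
  only if $\gamma_i\in\{0,\beta_i\}$ for all~$i$.
  If this holds and $\beta_m>0$, all inputs of~$\hat\varphi$ are
  nonzero.
  The second term is then nonpositive if and only if $\varphi$ is true
  for $\eta_i=\gamma_i/\beta_i$.

  Let $t(\cdot)$ be continuous with $g(u,t(u))\le0$.
  Then $\gamma_i/\beta_i\in\{0,1\}$ is constant on each component of
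  $\{u:\beta_i>0\}$, so it depends only on $\xi_1,\dots,\xi_i$.
  These functions show that \eqref{eq:qbf} is true.

  For the converse, let $\eta\in\{0,1\}^m$ and
  $t=\sum_j3^{-j}\eta_j\beta_j$.
  We show by induction that $s_i=\sum_{j\ge i}3^{i-j}\eta_j\beta_j$
  and $\gamma_i=\eta_i\beta_i$.
  As $\beta_j\le\beta_i$ for $j>i$, the formula for~$s_i$ gives
  $0\le s_i-\eta_i\beta_i\le\beta_i/2$.
  This implies the formula for~$\gamma_i$ and thus the one
  for~$s_{i+1}$.
  By our assumption on~$\varphi$, every realization is therefore
  solvable.
  If \eqref{eq:qbf} is true, choose functions
  $\eta_j=\eta_j(\xi_1,\dots,\xi_j)$ that witness this.
  Each product $\eta_j\beta_j$, read as~$0$ where $\beta_j=0$, is
  continuous in~$u$.
  Hence, $t$ is continuous and nonnegative with $g(u,t(u))\le0$.
\end{proof}

\subsection{Two Negative Eigenvalues}
\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
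  The upper bound was shown after Lemma~\ref{lem:pl}.
  By the solution of Hilbert's tenth problem~\cite{Mat}, every
  recursively enumerable problem reduces to the solvability over the
  integers of systems of equations of the forms $\alpha=1$,
  $\alpha+\beta=\gamma$, and $\alpha\beta=\gamma$.
  We turn such a system into an LCP in three steps.

  \emph{Step 1: From integers to words.}
  This step follows B\"uchi and Senger~\cite{BuS} and the version for
  free groups by Ciobanu and Garreta~\cite{CG}.
  Let $F$ be the free group on $a$ and~$b$, let $[\cdot,\cdot]$ denote
  the commutator, and let $e_a,e_b\colon F\to\mathbb Z$ be the
  exponent sums.
  We use constraints of the three types
  \begin{equation}
    \label{eq:types}
    W=1,\qquad e_a(W)=0,\qquad e_b(W)=0,
  \end{equation}
  where $W$ is a word in $a$, $b$, unknowns ranging over~$F$, and
  their inverses.
  An element of a free basis commutes only with its own powers, and
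  both $a$ and $a^\alpha b$ are such elements.
  For every integer unknown~$\alpha$, we introduce an
  unknown~$X_\alpha$ with $[X_\alpha,a]=1$, and we read $X_\alpha$
  as~$a^\alpha$.
  The linear equations become $X_\alpha a^{-1}=1$ and
  $X_\alpha X_\beta X_\gamma^{-1}=1$.
  For $\alpha\beta=\gamma$, we use two new unknowns $P,Q$ and require
  \begin{gather*}
    [P,ab]=1,\qquad [Q,X_\alpha b]=1,\\
    e_a(PX_\beta^{-1})=0,\qquad e_b(PQ^{-1})=0,\qquad
    e_a(QX_\gamma^{-1})=0.
  \end{gather*}
  The first four constraints hold if and only if $P=(ab)^\beta$ and
  $Q=(a^\alpha b)^\beta$.
  The last one then says $\alpha\beta=\gamma$.
  Thus, the word system is solvable if and only if the integer system
  is.

  \emph{Step 2: From words to maps into the plane.}
  The diagonals cut $[0,1]^2$ into four triangles that meet in the
  center~$o$.
  Let $\Delta_a$ and $\Delta_b$ be two opposite ones, and put
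  \begin{equation*}
    Y=\partial\Delta_a\cup\partial\Delta_b,\qquad
    Y_a=Y\cup\Delta_b,\qquad Y_b=Y\cup\Delta_a.
  \end{equation*}
  We identify $\pi_1(Y,o)$ with~$F$ such that $a$ and $b$ run once
  around the respective triangles.
  A loop in~$Y$ of class~$W$ is contractible in $Y$, $Y_a$, or~$Y_b$
  if and only if the first, second, or third condition
  in~\eqref{eq:types} holds, respectively.

  We build a two-dimensional complex~$B$.
  Let $X$ be an unknown or one of the letters $a,b$.
  Take a star graph~$\Sigma_X$ with one edge for every occurrence of
  $X^{\pm1}$ in the word system, and form the \emph{book}
  $\Sigma_X\times[0,1]$.
  Its \emph{spine} is the segment over the center of the star, and its
  \emph{outer edges} are the segments over the other vertices.
  For every constraint with a word of length~$l$, take a polygon with
  $2l$~sides.
  Following the order of the word, glue every second side to the outer
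  edge for the corresponding occurrence, with the orientation given by
  the exponent~$\pm1$.
  We impose the following requirements on a map
  $f\colon B\to[0,1]^2$.
  \begin{enumerate}
  \item[(R1)] Every book is mapped into~$Y$.
    The sets $\Sigma_X\times\{0,1\}$ and the unglued sides of the
    polygons are mapped to~$o$.
  \item[(R2)] The three thirds of the spine for~$a$ are mapped into
    the three sides of~$\Delta_a$, in the order in which the loop~$a$
    traverses them. The same holds for~$b$.
  \item[(R3)] Every polygon is mapped into $Y$, $Y_a$, or~$Y_b$,
    according to the type of its constraint.
  \end{enumerate}
  We list these requirements as $f(B_i)\subseteq Y_i$, $i\in I$.

  Let $f$ be continuous and satisfy them.
  By~(R1), the spine and all outer edges of the book for~$X$ are
  mapped to loops at~$o$ of the same class in~$F$.
  We assign this class to~$X$.
  By~(R2) and the convexity of the sides, the letters $a$ and~$b$
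  receive their own values.
  The boundary of a polygon is then mapped to a loop whose class is
  the value of its word.
  By~(R3), the constraint is satisfied.
  Conversely, let a solution of the word system be given.
  Represent the value of each~$X$ by a loop $f_X\colon[0,1]\to Y$,
  which for $a$ and~$b$ is chosen according to~(R2).
  Map $(\sigma,s)\in\Sigma_X\times[0,1]$ to~$f_X(s)$ and the unglued
  sides to~$o$, and fill in each polygon by a contraction of its
  boundary loop.
  Thus, the word system is solvable if and only if a continuous~$f$
  satisfies the requirements.
  A possibly discontinuous such~$f$ always exists: use arbitrary
  values for the unknowns and send the interiors of the polygons
  to~$o$.

  The complex~$B$ embeds piecewise linearly in~$\R^3$.
  To see this, place the books disjointly on one side of a slab such
  that they touch it exactly in their outer edges.
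  Place the polygons, shaped as combs, disjointly on the other side
  such that they touch the slab exactly in the sides to be glued.
  Join corresponding segments by disjoint thin ribbons through the
  slab, with a half twist where the orientation requires it.
  Each ribbon only prolongs a page of a book, so the result is a copy
  of~$B$.
  A small perturbation makes the vertices rational, so that an
  embedding can be found by exhaustive search.
  After scaling and subdividing, we obtain a rational triangulation of
  $\Unc=[-1,1]^3$ in which $B$ lies in the interior and all~$B_i$ are
  full subcomplexes.

  \emph{Step 3: From maps to an LCP.}
  Let $\lambda_v(u)$ be the barycentric coordinate of~$u$ for the
  vertex~$v$ of this triangulation, and let
  $d_i(u)=\max_{v\notin B_i}\lambda_v(u)$.
  For $t\in\R^2$, define
  \begin{equation}
    \label{eq:g}
    g(u,t)=\max\Bigl\{t_1-1,\ t_2-1,\
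    \max_{i\in I}\min\bigl\{\tfrac15-d_i(u),\
    \dist_\infty(t,Y_i)\bigr\}\Bigr\}.
  \end{equation}
  On the convex set $\Unc\times\R^2$, this function is continuous and
  consists of finitely many computable rational affine pieces.
  It is therefore a maximum of minima of these pieces~\cite{Ovc}, and
  we can compute a circuit for it.
  For $t\ge0$, the inequality $g(u,t)\le0$ says that $t\in[0,1]^2$ and
  that $t\in Y_i$ whenever $d_i(u)<1/5$.

  If $t(\cdot)\ge0$ is continuous with $g(u,t(u))\le0$, then its
  restriction to~$B$ satisfies the requirements, because $d_i=0$
  on~$B_i$.
  Conversely, let a continuous~$f$ satisfy them.
  Extend it to a continuous map $\Unc\to[0,1]^2$ by Tietze's theorem.
  Let $\rho(u)$ be the point whose barycentric coordinates are
  proportional to $(\lambda_v(u)-1/5)^+$.
  Since some~$\lambda_v(u)$ is at least~$1/4$, this defines a
  continuous map $\rho\colon\Unc\to\Unc$.
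  If $d_i(u)<1/5$, then $\rho(u)$ lies in a simplex with all vertices
  in~$B_i$, and thus in~$B_i$ by fullness.
  Hence, $t=f\circ\rho$ satisfies $g(u,t(u))\le0$.
  The same formula, used with a discontinuous~$f$ that is extended
  by~$o$, gives a feasible~$t$ for each single~$u$ in any case.

  Lemma~\ref{lem:circuit} with $k=3$ and $m=2$ now yields an instance
  with $\nu(M)\le2$ in which every realization is solvable.
  It has a CAR solution if and only if the integer system is solvable.
\end{proof}

\section{Remarks and Extensions}
\label{sec:remarks}

We now draw the consequences for MILP formulations and examine whether
the undecidability depends on exactness or on degeneracy.

\subsection{Mixed-Integer Formulations}

The feasibility problem for rational MILPs is NP-complete.
For positive semidefinite~$M$, Theorem~\ref{thm:main} thus shows that
the \emph{non}existence of a CAR solution is equivalent to an MILP
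that can be constructed in polynomial time.
For existence, no such formulation is possible unless
$\mathrm{NP}=\mathrm{coNP}$.
For $\nu\le1$, neither is possible unless
$\mathrm{NP}=\mathrm{PSPACE}$.
For $\nu\le2$, no assumption and no restriction on the size is needed.

\begin{corollary}
  Consider instances with $\nu(M)\le2$ and $\Unc=[-1,1]^3$.
  No algorithm transforms each such instance into a rational MILP that
  is feasible if and only if a piecewise affine solution exists.
  Moreover, no computable function of the encoding length bounds the
  number of pieces that a solvable instance needs.
\end{corollary}
\begin{proof}
  Either would make the problem decidable.
  For the second claim, use the test after Lemma~\ref{lem:pl}.
\end{proof}

\subsection{Approximate Solutions and Polynomial Rules}

Allowing small errors does not restore decidability.
Define the \emph{residual} of a continuous rule~$z$ as
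\begin{equation*}
  \max_{u\in\Unc}\ \bigl\|\min\{z(u),\,Mz(u)+q+Tu\}\bigr\|_\infty,
\end{equation*}
where the minimum is taken componentwise.
It is zero if and only if \eqref{eq:car} holds.

\begin{corollary}
  Given an instance with $h=0$, $\nu(M)\le2$, and $\Unc=[-1,1]^3$, and
  given a rational $\varepsilon>0$, it is undecidable whether some
  continuous rule has residual at most~$\varepsilon$.
  The same holds for polynomial rules of unrestricted degree.
\end{corollary}
\begin{proof}
  We use the instances of Section~\ref{sec:two}.
  The targets~$Y_i$ come from a fixed finite family.
  Project $\R^2$ onto $[0,1]^2$ and then apply the construction
  of~$\rho$ to a triangulation of the square in which all targets are
  full.
  This gives a continuous map~$\rho'$ and a rational
  $\delta\in(0,1/5)$, both independent of the instance, such that
  $\dist_\infty(t,Y_i)\le\delta$ implies $\rho'(t)\in Y_i$.

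  If $z=(y,t)$ has residual at most~$\varepsilon$
  in~\eqref{eq:circuit}, then
  $|y_i-\psi_i^+|\le\varepsilon/\mu_i^2$ for all~$i$ and
  $y_s\le\varepsilon$.
  Propagating these errors through the circuit gives
  $g(u,t(u))\le K\varepsilon$ with a computable $K>0$.
  Choose $\varepsilon=\delta/K$.
  By~\eqref{eq:g}, $\dist_\infty(t(u),Y_i)\le\delta$ holds on~$B_i$.
  Hence, $\rho'\circ t$ satisfies (R1)--(R3), and the integer system
  is solvable.
  Conversely, if this system is solvable, there is a CAR solution.
  By the Weierstrass theorem, there are then polynomial rules with
  arbitrarily small residual.
\end{proof}

\subsection{Nondegenerate Matrices}

A matrix is \emph{nondegenerate} if all its principal minors are
nonzero.
In this generic case, the exact problem is decidable for every~$\nu$.
However, since $\mathrm{NP}\ne\mathrm{NEXP}$, the next result rules
out MILP formulations that can be constructed in polynomial time.

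\begin{proposition}
  For nondegenerate~$M$ and polyhedral~$\Unc$, deciding whether a CAR
  solution exists is NEXP-complete.
  Hardness holds for $h=0$, $\Unc=[-1,1]^2$, and triangular~$M$ with
  diagonal entries~$\pm1$.
\end{proposition}
\begin{proof}
  By nondegeneracy, the columns of $[-M,\,\mathrm{Id}]$ indexed by a
  complementary set~$J$ are linearly independent.
  Hence, on $\Unc_J=\{u\in\Unc:S_J(u)\ne\emptyset\}$, the set $S_J(u)$
  is a single point that depends affinely on~$u$.
  The supports of the points of~$S(u)$ are thus the inclusion-minimal
  sets~$J$ with $u\in\Unc_J$.
  The hyperplanes that describe $\Unc$ and all~$\Unc_J$ cut $\Unc$
  into relatively open polyhedra, which can be listed in exponential
  time.
  On each of them, the family of minimal sets is constant.
  The support of a continuous rule can only grow locally, so it is
  constant on each of these polyhedra.
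  We can therefore guess one support per polyhedron.
  It remains to check that the resulting affine maps solve the LCP,
  agree where the closures meet, and keep $z_{[h]}$ constant.
  This takes exponential time.

  For hardness, we use that 3-colorability of a graph on $\{0,1\}^m$
  whose adjacency relation is given by a Boolean circuit is
  NEXP-complete~\cite{PY}.
  For vertices $\xi,\xi'$ and $\eta,\eta'\in\{0,1\}^2$, let the
  Boolean circuit~$\varphi$ state that $\eta\ne0$, that $\eta=\eta'$
  if $\xi=\xi'$, and that $\eta\ne\eta'$ if $\xi$ and $\xi'$ are
  adjacent.
  We represent gates by $0\le y_i\perp y_i-\psi_i\ge0$.
  First, compute $\theta_i,\beta_m$ from~$u_1$ and
  $\theta_i',\beta_m'$ from~$u_2$ as in~\eqref{eq:tent}.
  Next, add four variables with
  \begin{equation*}
    0\le\gamma_j\perp\beta_m-\gamma_j\ge0,\qquad
    0\le\gamma_j'\perp\beta_m'-\gamma_j'\ge0,\qquad j=1,2.
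  \end{equation*}
  Then compute $g=\min\{\beta_m,\beta_m',-\hat\varphi\}$, where
  $\hat\varphi$ is formed as in Section~\ref{sec:one} from the inputs
  $\theta_i$, $\theta_i'$, $2\gamma_j-\beta_m$, and
  $2\gamma_j'-\beta_m'$.
  Finally, add $0\le s\perp-g-s\ge0$.
  This condition forces $g\le0$ and is then satisfied by $s=0$.
  The matrix is triangular with diagonal entries~$\pm1$.

  In a CAR solution, $\eta=\gamma/\beta_m\in\{0,1\}^2$ is constant on
  each of the $2^m$ strips that make up $\{u:\beta_m>0\}$.
  It is thus a function of~$\xi$, and likewise
  $\eta'=\gamma'/\beta_m'$ is a function of~$\xi'$.
  Every pair of such functions gives continuous $\gamma$
  and~$\gamma'$.
  The inequality $g\le0$ holds on~$\Unc$ if and only if $\varphi$ is
  true for all $\xi,\xi'$.
  This means that the two functions coincide and form a proper
  3-coloring.
\end{proof}

\subsection{Two Uncertain Parameters}

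The proof of Theorem~\ref{thm:main}(c) needs the third uncertain
parameter to let the books branch and the ribbons pass each other.
We do not know whether the problem is decidable if $\nu\le2$ and
$\Unc$ is two-dimensional.

\end{document}
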